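\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{url}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ftwo}{\mathbb{F}_2}

\begin{document}
\title{Upper Bound of $O(n^{1.793})$ Multiplications for Evaluating Any $n\times n\times n$ Bilinear Map over $\mathbb{F}_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Evaluating Bilinear Maps over $\mathbb{F}_2$ with $O(n^{1.793})$ Multiplications}
\institute{}
\maketitle

\begin{abstract}
Recent lower bounds for matrix multiplication are proved for tensor rank over $\Ftwo$ and then transferred to programs. For programs that are correct as polynomial identities, the transfer loses at most a factor of 2. It was not known whether a program that only has to give the right answer on every input over $\Ftwo$ can ever do better.

We prove that it can, by a polynomial factor. When additions are free, every bilinear map $\Ftwo^n\times\Ftwo^n\to\Ftwo^n$ can be evaluated with $O(n^{\log_4 12})=O(n^{1.793})$ multiplications, although almost every such map has rank at least $n^2/3$. Quadratic circuits are therefore not optimal for quadratic Boolean maps, which settles a question left open by Mirwald and Schnorr and stated by Boyar and Find. A polynomial saving also holds over every fixed finite field. The maps of high rank come from counting, but we also give an explicit restricted matrix product that can be evaluated with 12 multiplications where quadratic circuits need 13. We obtain no new bound for unrestricted matrix multiplication.
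\end{abstract}

\section{Introduction}
\label{sec:intro}

A bilinear map on two vectors of length $n$ can be evaluated with $n^2$ multiplications, by forming every product of an entry of one with an entry of the other. Some maps need fewer. The standard measure is the \emph{rank}: the fewest products of a linear form in the first vector and a linear form in the second from which all outputs can be obtained linearly. Strassen's algorithm says that $2\times2$ matrix multiplication has rank at most 7~\cite{strassen69}. For almost all maps with $n$ outputs, however, the rank is of order $n^2$.

In 2026 the rank of $3\times3$ matrix multiplication over $\Ftwo$ was determined. Wang introduced a table of restricted problems~\cite{wang}, Rudich and Rousseau used it to prove a lower bound of 22~\cite{rr}, and Tomar raised the bound to the exact value 23~\cite{tomar,trr}. Rudich and Rousseau take care to state their theorem for programs as well as for rank. Following Hopcroft and Kerr~\cite{hk}, they prove that a program that works on blocks uses at least as many multiplications as the rank. They note that the hypothesis is needed, since commutativity can save multiplications~\cite{winograd,rosowski}. That saving is at most a factor of 2 for any program that is correct as a polynomial identity~\cite{strassen73}.

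Their formalization of Wang's table uses a weaker test of correctness: run the program on every input over $\Ftwo$. They apply this test only to programs built from decompositions. We ask what happens when it is applied to all programs. Such programs are Boolean circuits with free XOR gates, and their cost is the number of AND gates. They may use the identity $x^2=x$, so the classical argument does not cover them.

Mirwald and Schnorr proved that this freedom is useless for one or two quadratic forms: some optimal circuit is \emph{quadratic}, meaning that it only multiplies affine functions of the input~\cite{ms}. Boyar and Find state the case of more outputs as an open question~\cite{bf}. In 2026, Morse showed that there is also no saving for the product of two four-term binary polynomials~\cite{morse}. We know of no earlier quadratic map for which a saving was proved, and of no earlier $o(n^2)$ upper bound for general bilinear maps.

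We prove the following:
(1) every bilinear map $\Ftwo^n\times\Ftwo^n\to\Ftwo^n$ can be evaluated with $O(n^{1.793})$ multiplications, while quadratic circuits need $n^2/6$ for almost all of them;
(2) the same upper bound holds for every quadratic map on $n$ bits with $n$ outputs and for every cubic Boolean function on $n$ bits;
(3) over every fixed finite field, the exponent for bilinear maps is below 2;
and (4) an explicit element of Wang's table for $8\times8$ matrices has rank at least 100 but can be evaluated with 96 multiplications.
Throughout, only multiplications are counted. Our programs do not work on blocks, so they are consistent with the lower bounds above.

\section{Background}
\label{sec:background}

\subsection{Decompositions}

A bilinear map $T$ of \emph{format} $k\times n\times n$ over a field $\F$ takes $a\in\F^k$ and $b\in\F^n$ and returns the $n$ values
\[ T_h(a,b)=\sum_{i,j}T_{ijh}\,a_ib_j . \]
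A \emph{decomposition} with $r$ columns consists of matrices $U$, $V$ and $W$ such that $T_{ijh}=\sum_{\ell=1}^rU_{i\ell}V_{j\ell}W_{h\ell}$ for all $i,j,h$. The rank $R(T)$ is the least such $r$.

\subsection{Programs}

A \emph{program} over $\F$ is a list of steps. A step is an input, a constant, a linear combination of earlier steps with fixed coefficients, or the product of two earlier steps. Only the last kind counts as a multiplication. There are no divisions. The outputs are designated steps, and each is a polynomial in the inputs.

A program computes $T$ \emph{formally} when its outputs equal the $T_h$ as polynomials. It \emph{evaluates} $T$ when they agree with the $T_h$ on every input over $\F$. We write $L(T)$ and $M(T)$ for the fewest multiplications in the two cases, so that $M(T)\le L(T)\le R(T)$. Over an infinite field the two notions coincide. In particular, a program with integer constants that is correct on real inputs is formally correct modulo 2.

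Over $\Ftwo$, $M(T)$ is the Boolean multiplicative complexity of $T$. We write $Q(T)$ for the fewest multiplications in a quadratic circuit that evaluates $T$. A program has \emph{two rounds} when no chain of dependent steps contains more than two multiplications.

\subsection{Wang's Table}

An element of Wang's table is the problem of computing $AB$ over $\Ftwo$ when $A$ lies in a fixed linear space of square matrices and $B$ is arbitrary~\cite{wang}. The definition makes sense for matrices of any size. Every bilinear map of format $k\times n\times n$ can be written as $b\mapsto A(a)b$ with $A(a)$ linear in $a$. So these maps are the one-column versions of Wang's problems.

\section{What Is Claimed and How to Check It}
\label{sec:claims}

\begin{theorem}\label{thm:main}
Consider the bilinear maps $T$ of format $n\times n\times n$ over $\Ftwo$.
\begin{enumerate}
\item[(a)] Every $T$ is evaluated by a two-round program with at most $24\,n^{\log_412}$ multiplications. If $n$ is a power of 4, then $2\,n^{\log_412}$ suffice.
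\item[(b)] All but a fraction $2^{-n}$ have $R(T)\ge n^2/3$ and $L(T),Q(T)\ge n^2/6$.
\item[(c)] All but a fraction $2^{-n}$ have $M(T)>n^{3/2}-3n$.
\end{enumerate}
\end{theorem}

Here $\log_412=1.7924\ldots$. Part (a) is the new statement, and (b) and (c) are standard counts. By (a) and (b), the ratio $Q(T)/M(T)$ is $\Omega(n^{0.207})$ for almost every $T$. Part (c) limits how far the exponent can be improved. When the first input is much shorter than the second, the dependence on its length improves.

\begin{theorem}\label{thm:thin}
Let $k=j^4$ for an integer $j\ge2$, and let $n\ge\max\{k,\binom{j^2}{j}\}$. Every $T$ of format $k\times n\times n$ over $\Ftwo$ has $M(T)\le8k^{3/4}n$. All but a fraction $2^{-n}$ have $L(T),Q(T)\ge kn/6$.
\end{theorem}

\begin{theorem}\label{thm:fields}
For every prime $p$ there is $\delta_p>0$ with the following property. If $q$ is a fixed power of $p$, then every $T$ of format $n\times n\times n$ over $\F_q$ has $M(T)=O(n^{2-\delta_p})$, where the implied constant depends only on $q$. All but a fraction $q^{-n}$ have $L(T)\ge n^2/6$.
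\end{theorem}

These lower bounds do not name a hard map. The next theorem does.

\begin{theorem}\label{thm:explicit}
There is an explicit 4-dimensional space of $8\times8$ matrices over $\Ftwo$ such that the problem $E_m$ of multiplying a matrix from this space by an arbitrary $8\times m$ matrix satisfies
\[ M(E_m)\le12m \qquad\text{and}\qquad L(E_m),\,Q(E_m)\ge12m+\lceil m/2\rceil . \]
\end{theorem}

For $m=1$ the two numbers are 12 and 13. For $m=8$, which is an element of Wang's table, they are 96 and 100.

All proofs are by hand, and none relies on a computation. Section~\ref{sec:lower} proves the counting bounds. Section~\ref{sec:upper} proves the upper bounds, and a reader who only wants Theorem~\ref{thm:main}(a) needs only Lemma~\ref{lem:main} and the first proof of Section~\ref{sec:pairs}. Section~\ref{sec:explicit} proves Theorem~\ref{thm:explicit}.

\section{Programs and Decompositions}
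\label{sec:lower}

We begin with the classical passage from programs to decompositions~\cite{strassen73}, in a form that also covers quadratic circuits.

\begin{lemma}\label{lem:formal}
Suppose that a program with $r$ multiplications computes $T$ formally, or that $\F=\Ftwo$ and a quadratic circuit with $r$ multiplications evaluates $T$. Then there are linear forms $\lambda_\ell,\mu_\ell$ in all the inputs and constants $w_{h\ell}$ such that, for every $h$, the polynomials
\[ T_h \qquad\text{and}\qquad \sum_{\ell=1}^r w_{h\ell}\lambda_\ell\mu_\ell \]
have the same coefficient on each product of two distinct variables. In particular, $R(T)\le2r$.
\end{lemma}

\begin{proof}
Let $\lambda_\ell$ and $\mu_\ell$ be the linear parts of the two factors of multiplication $\ell$. Write $f_i$ for the homogeneous part of degree $i$ of a polynomial $f$. Since $(fg)_2=f_1g_1+f_0g_2+g_0f_2$, induction shows that the part of degree 2 of every step lies in the span of the $\lambda_\ell\mu_\ell$. This proves the formal case.

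In a quadratic circuit, each output is a combination of the $\lambda_\ell\mu_\ell$ plus an affine function. Replacing every $x^2$ by $x$ turns it into $T_h$, because a function over $\Ftwo$ has only one multilinear polynomial. The replacement leaves the coefficients in question unchanged.

Finally, split $\lambda_\ell=\lambda'_\ell(a)+\lambda''_\ell(b)$, and likewise $\mu_\ell$. Comparing the coefficients of $a_ib_j$ gives $T_h=\sum_\ell w_{h\ell}(\lambda'_\ell\mu''_\ell+\mu'_\ell\lambda''_\ell)$. \qed
\end{proof}

Two counts now give the lower bounds in Theorems~\ref{thm:main}--\ref{thm:fields}.

\textbf{(1)} Let $k\le n$. Over $\F_q$ there are $q^{kn^2}$ maps of format $k\times n\times n$, and at most $q^{3nr}$ of them have rank at most $r$. If $3r\le kn-1$, this is a fraction of at most $q^{-n}$. All other maps have $R(T)\ge kn/3$. By Lemma~\ref{lem:formal} they have $L(T)\ge kn/6$, and also $Q(T)\ge kn/6$ when $q=2$.

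\textbf{(2)} Consider programs over $\Ftwo$ with $2n$ inputs, $n$ outputs and $r$ multiplications, padding shorter programs if necessary. Each factor of multiplication $\ell$ is an affine combination of the inputs and the earlier products, so it is described by $2n+\ell$ bits. Each output is described by $2n+r+1$ bits. The total is
\[ r^2+r+5rn+2n^2+n\le(r+3n)^2-n . \]
For $r\le n^{3/2}-3n$, these programs therefore evaluate at most $2^{n^3-n}$ maps. This is Theorem~\ref{thm:main}(c).

The two counts differ because a program has about $r^2$ coefficients that connect one multiplication to another. Lemma~\ref{lem:formal} shows that a formal program gains nothing from them. Our programs store the whole tensor $T$ in them.

\section{The Two-Round Program}
\label{sec:upper}

\subsection{The Construction}

The idea is visible in a small case. Over $\Ftwo$, let
\[ f=a_{00}+a_{10}\sigma+a_{01}\tau+a_{11}\sigma\tau,\qquad g=b_0+b_1\sigma,\qquad g'=c_0+c_1\tau . \]
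Squaring $f$ doubles its exponents and keeps its coefficients. The polynomials $g$ and $g'$ fill the resulting gaps, so the 16 coefficients of
\[ (fg)(fg')=f^2gg' \]
are exactly the 16 products $a_{\alpha\alpha'}b_\beta c_\gamma$. Every trilinear form in $a$, $b$ and $c$ is thus a bilinear form in $fg$ and $fg'$. Each of these two polynomials has 6 coefficients, where the outer products $a\otimes b$ and $a\otimes c$ have 8. We amplify this saving by using many variables.

Call a pair $(X,Y)$ of finite nonempty subsets of $\mathbb{N}^d$ \emph{separated} if the map $(\alpha,\beta)\mapsto2\alpha+\beta$ is injective on $X\times Y$. Let $\sigma=(\sigma_1,\dots,\sigma_d)$. The pair has \emph{cost at most $\rho$} if multiplying a polynomial $f(\sigma)$ with exponents in $X$ by a polynomial $g(\sigma)$ with exponents in $Y$ has rank at most $\rho$ over $\Ftwo$. This means that
\begin{equation}\label{eq:cost}
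fg=\sum_{\ell=1}^{\rho}u_\ell(f)\,v_\ell(g)\,w_\ell(\sigma),
\end{equation}
where $u_\ell$ and $v_\ell$ are linear forms in the coefficients of $f$ and $g$, and the $w_\ell$ are fixed polynomials. We write $a^{(2)}$ for the vector with entries $a_i^2$.

\begin{lemma}\label{lem:main}
Let $(X,Y)$ be separated with cost at most $\rho$, and let $\F$ have characteristic 2. For every $T$ of format $|X|^2\times n\times n$ over $\F$, there is a two-round program with
\[ 2\rho\,|X|\left\lceil n/|Y|\right\rceil \]
multiplications whose output polynomials are $T_h(a^{(2)},b)$. Over $\Ftwo$, this program evaluates $T$.
\end{lemma}

\begin{proof}
Let $N=\lceil n/|Y|\rceil$ and pad $T$ with zeros. Index the entries of $a$ by $(\alpha,\alpha')\in X\times X$. Index the entries of $b$ by $(s,\beta)$ and the outputs by $(t,\gamma)$, where $1\le s,t\le N$ and $\beta,\gamma\in Y$. Let $\tau$ be a second list of $d$ variables, and put
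\[ f=\sum_{\alpha,\alpha'\in X}a_{\alpha\alpha'}\sigma^\alpha\tau^{\alpha'},\qquad
g_s=\sum_{\beta\in Y}b_{s\beta}\sigma^\beta . \]
We expand $f$ both by columns and by rows:
\[ f=\sum_{\alpha'\in X}f^{\mathrm{col}}_{\alpha'}(\sigma)\,\tau^{\alpha'}
 =\sum_{\alpha\in X}\sigma^\alpha f^{\mathrm{row}}_{\alpha}(\tau). \]
The variables $\sigma$ and $\tau$ are only bookkeeping. The program handles coefficients.

\emph{First round.} Compute the $\rho|X|N$ products $u_\ell(f^{\mathrm{col}}_{\alpha'})\cdot v_\ell(g_s)$. By~\eqref{eq:cost}, every coefficient of
\[ P_s=fg_s=\sum_{\alpha',\ell}u_\ell(f^{\mathrm{col}}_{\alpha'})\,v_\ell(g_s)\,w_\ell(\sigma)\,\tau^{\alpha'} \]
is a fixed linear combination of them.

\emph{Linear step.} For each $s$ and $t$, define an $\F[a,b]$-linear functional $\Lambda_{st}$ on polynomials in $\sigma$ and $\tau$ by
\[ \Lambda_{st}\bigl(\sigma^{2\alpha+\beta}\tau^{2\alpha'+\gamma}\bigr)=T_{(\alpha,\alpha'),(s,\beta),(t,\gamma)}
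\qquad(\alpha,\alpha'\in X,\ \beta,\gamma\in Y), \]
and by 0 on all other monomials. This is well defined because the pair is separated. Form the values
\[ z_{t\alpha\ell}=\sum_{s=1}^N\Lambda_{st}\bigl(\sigma^\alpha\,w_\ell(\tau)\,P_s\bigr). \]
Each is a fixed linear combination of the coefficients of the $P_s$, so this step uses no multiplications.

\emph{Second round.} Compute the $\rho|X|N$ products $u_\ell(f^{\mathrm{row}}_\alpha)\cdot z_{t\alpha\ell}$. As output $(t,\gamma)$, return
\[ o_{t\gamma}=\sum_{\alpha,\ell}v_\ell(\tau^\gamma)\;u_\ell(f^{\mathrm{row}}_\alpha)\,z_{t\alpha\ell}. \]
The numbers $v_\ell(\tau^\gamma)$ are constants, so this is a linear combination of the products.

\emph{Correctness.} Apply~\eqref{eq:cost} in the variables $\tau$ to $f^{\mathrm{row}}_\alpha$ and $\tau^\gamma$, multiply by $\sigma^\alpha$, and sum over $\alpha$. This gives
\[ \sum_{\alpha,\ell}v_\ell(\tau^\gamma)\,u_\ell(f^{\mathrm{row}}_\alpha)\,\sigma^\alpha w_\ell(\tau)=f\tau^\gamma . \]
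By linearity of $\Lambda_{st}$,
\[ o_{t\gamma}=\sum_s\Lambda_{st}(f\tau^\gamma P_s)=\sum_s\Lambda_{st}(f^2g_s\tau^\gamma). \]
In characteristic 2 we have $f^2=\sum a_{\alpha\alpha'}^2\sigma^{2\alpha}\tau^{2\alpha'}$. Therefore
\[ o_{t\gamma}=\sum_{s,\alpha,\alpha',\beta}a_{\alpha\alpha'}^2\,b_{s\beta}\,
\Lambda_{st}\bigl(\sigma^{2\alpha+\beta}\tau^{2\alpha'+\gamma}\bigr)=T_{(t,\gamma)}(a^{(2)},b). \]
For inputs over $\Ftwo$ we have $a^{(2)}=a$. \qed
\end{proof}

Lemma~\ref{lem:formal} does not apply to this program, because its output polynomials are homogeneous of degree 3. They become $T$ only when the inputs are bits.

\subsection{Two Separated Pairs}
\label{sec:pairs}

Any pair with $Y\subseteq\{0,1\}^d$ is separated, since $2\alpha+\beta$ reduced modulo 2 determines $\beta$, and then $\alpha$.

\begin{proof}[of Theorem~\ref{thm:main}(a)]
Take $X=Y=\{0,1\}^d$. For $d=1$, Karatsuba's identity~\cite{karatsuba} over $\Ftwo$ reads
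\[ (f_0+f_1\sigma)(g_0+g_1\sigma)=f_0g_0(1+\sigma)+(f_0+f_1)(g_0+g_1)\sigma+f_1g_1(\sigma+\sigma^2). \]
Applying it to each variable in turn shows that the cost is at most $3^d$. For $n=4^d$, Lemma~\ref{lem:main} gives
\[ 2\cdot3^d\cdot2^d\cdot2^d=2\cdot12^d=2\,n^{\log_412} \]
multiplications. For other $n$, pad to a power of 4 below $4n$, which loses a factor of at most 12. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:thin}]
The lower bound is count (1) of Section~\ref{sec:lower}. For the upper bound, let $d=j^2$, let $X$ be the set of unit vectors, and let $Y$ be the set of 0/1 vectors of weight $j$, which we regard as sets. Then $|X|^2=k$. Write $f=\sum_if_i\sigma_i$ and $g=\sum_\beta g_\beta\sigma^\beta$.

First compute the $j|Y|$ products $f_ig_\beta$ with $i\in\beta$. These are the coefficients of the monomials of $fg$ that contain a square. Each other monomial corresponds to a set $\gamma$ of size $j+1$, and its coefficient is
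\[ \sum_{i\in\gamma}f_ig_{\gamma\setminus i}
=\Bigl(\sum_{i\in\gamma}f_i\Bigr)\Bigl(\sum_{i'\in\gamma}g_{\gamma\setminus i'}\Bigr)
-\sum_{i,i'\in\gamma,\ i\ne i'}f_ig_{\gamma\setminus i'}. \]
The last sum uses only products already computed. So the cost is at most
\[ j|Y|+\binom{j^2}{j+1}=\Bigl(j+\frac{j^2-j}{j+1}\Bigr)|Y|\le2j|Y| . \]
Since $n\ge|Y|$, Lemma~\ref{lem:main} gives at most $2\cdot2j|Y|\cdot j^2\cdot2n/|Y|=8j^3n$ multiplications. \qed
\end{proof}

\subsection{Other Finite Fields}

In characteristic $p$ we split $f^p$ as $f\cdot f^{p-1}$. The second factor is more expensive, and we compensate by using more variables $\tau$ than $\sigma$.

\begin{proof}[of Theorem~\ref{thm:fields}]
The lower bound is again count (1). For the upper bound, put
\[ \kappa=\lceil2p\ln p\rceil,\qquad d=\Bigl\lfloor\frac{\log_pn}{\kappa+1}\Bigr\rfloor,\qquad e=\kappa d . \]
Then $2^{d+e}\le p^{d+e}\le n$. Compute $\bar a_i=a_i^{q/p}$ for all $i$ with $O(n)$ multiplications. On $\F_q$ we have $\bar a_i^{\,p}=a_i$.

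Split the entries of $a$ into at most $2n/2^{d+e}$ groups of size $2^{d+e}$, padding with zeros. The map $T$ is the sum of the contributions of these groups, and we treat each separately. Index one group by $\{0,1\}^d\times\{0,1\}^e$. Split $b$ into at most $2n/p^d$ groups, each indexed by $\beta\in\{0,\dots,p-1\}^d$. Split the outputs into at most $2n/p^e$ groups, each indexed by $\gamma\in\{0,\dots,p-1\}^e$. With $d$ variables $\sigma$ and $e$ variables $\tau$, put
\[ f=\sum_{\alpha,\alpha'}\bar a_{\alpha\alpha'}\sigma^\alpha\tau^{\alpha'},\qquad
g_s=\sum_\beta b_{s\beta}\sigma^\beta,\qquad P_s=fg_s . \]
The monomials $\sigma^{p\alpha+\beta}\tau^{p\alpha'+\gamma}$ are distinct. Let $\Lambda_{st}$ send each of them to the corresponding entry of $T$, and all other monomials to 0. Since $f^p=\sum a_{\alpha\alpha'}\sigma^{p\alpha}\tau^{p\alpha'}$, the contribution of our group to output $(t,\gamma)$ is
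\begin{equation}\label{eq:odd}
\sum_s\Lambda_{st}\bigl(f^{p-1}\tau^\gamma P_s\bigr).
\end{equation}

We compute this by interpolation over $\F_{q^2}$, which has at least $2p$ elements, extending $\Lambda_{st}$ linearly. An element of $\F_{q^2}$ is stored as two elements of $\F_q$. Linear operations remain free, and a multiplication costs at most 4.

The polynomial $P_s$ has degree at most $p$ in each $\sigma_i$ and at most 1 in each $\tau_i$. So its coefficients are linear in its values on a grid of $(p+1)^d2^e$ points, and each value takes one multiplication. The polynomial $f^{p-1}\tau^\gamma$ has degree at most $p-1$ in each $\sigma_i$ and at most $2p-2$ in each $\tau_i$. Take a corresponding grid $\Omega$ of $p^d(2p-1)^e$ points, with Lagrange polynomials $H_{\xi,\eta}(\sigma,\tau)$. Then~\eqref{eq:odd} equals
\[ \sum_{(\xi,\eta)\in\Omega}\eta^\gamma\,f(\xi,\eta)^{p-1}\,z_{t\xi\eta},
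\qquad z_{t\xi\eta}=\sum_s\Lambda_{st}(H_{\xi,\eta}P_s). \]
The values $z_{t\xi\eta}$ and $f(\xi,\eta)$ are obtained linearly. So $p-1$ multiplications for each $t$ and each point of $\Omega$ give the outputs for all $\gamma$.

Summing over all groups, the number of multiplications in $\F_{q^2}$ is at most
\[ 4n^2\Bigl(\frac{p+1}{2p}\Bigr)^d+4(p-1)\,n^2\Bigl(\frac p2\Bigr)^d\Bigl(1-\frac1{2p}\Bigr)^{e}. \]
The choice of $\kappa$ gives $(1-\frac1{2p})^e\le p^{-d}$, so the total is at most $4p\,n^2(3/4)^d$. This proves the theorem with $\delta_p=\ln(4/3)/((\kappa+1)\ln p)$. \qed
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:boolean}
Every map $\Ftwo^n\to\Ftwo^n$ of degree at most 2, and every function $\Ftwo^n\to\Ftwo$ of degree at most 3, has an XOR--AND circuit with $O(n^{\log_412})$ AND gates.
\end{corollary}

\begin{proof}
Using $x_i^2=x_i$, and up to additive constants, the first can be written as $T(x,x)$ and the second as $\sum_hx_hT_h(x,x)$ for a suitable $T$. Apply Theorem~\ref{thm:main}(a). \qed
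\end{proof}

A quantum circuit of CNOT and CCZ gates on $n$ qubits sends $|x\rangle$ to $(-1)^{f(x)}|Gx\rangle$, where $G$ is linear and $f$ has degree at most 3. We can compute $f$ into clean ancillas, apply a $Z$ gate, and uncompute. So every such circuit can be implemented exactly with Clifford gates, clean ancillas and $O(n^{\log_412})$ Toffoli gates.

Lemma~\ref{lem:main} also has a consequence for formal programs: a square can be polynomially cheaper than its square root.

\begin{corollary}\label{cor:root}
Over every field of characteristic 2, and for every $n$, there is a cubic form $f$ in $3n$ variables such that $f^2$ can be computed formally with $O(n^{\log_412})$ multiplications, while computing $f$ formally takes at least $n^2/18$.
\end{corollary}

\begin{proof}
Choose $T$ of format $n\times n\times n$ with $R(T)\ge n^2/3$. Over a finite field, count (1) provides one. Over an infinite field, the maps of smaller rank are the image of a polynomial map in fewer than $n^3$ variables, so they lie in a hypersurface and cannot be all maps.

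Let $f=\sum T_{ijh}a_ib_jc_h$, so that $f^2=\sum T_{ijh}^2a_i^2b_j^2c_h^2$. Square the entries of $b$ and $c$, apply Lemma~\ref{lem:main} to the tensor $(T_{ijh}^2)$ as in the proof of Theorem~\ref{thm:main}(a), and take one inner product. This computes $f^2$ within the stated bound.

Suppose that $r$ multiplications compute $f$. By the theorem of Baur and Strassen~\cite{bs}, $3r$ multiplications compute all first partial derivatives of $f$. The derivatives in $c$ are the $T_h$, so Lemma~\ref{lem:formal} gives $6r\ge n^2/3$. \qed
\end{proof}

\section{An Element of Wang's Table}
\label{sec:explicit}

\subsection{The Restricted Problem}

We now prove Theorem~\ref{thm:explicit}. In this section $i,j\in\{0,1\}$. The first input has four entries $a_{ij}$. One column of the second input has eight entries: $b_0$, $b_1$, and $y_{i0},y_{i1},y_{i2}$ for both values of $i$. For each column there are eight outputs. Six of them are
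\[ p_{j0}=a_{0j}b_0,\qquad p_{j1}=a_{1j}b_1,\qquad p_{j2}=(a_{0j}+a_{1j})(b_0+b_1), \]
and the other two are
\begin{align*}
o_0&=\sum_i\bigl(a_{i0}y_{i0}+(a_{i0}+a_{i1})y_{i2}\bigr),\\
o_1&=\sum_i\bigl(a_{i1}y_{i1}+(a_{i0}+a_{i1})y_{i2}\bigr)+a_{00}b_1 .
\end{align*}
This multiplies the column by an $8\times8$ matrix that depends linearly and injectively on $a$. The problem $E_m$ does so for $m$ columns and one $a$.

\subsection{The Upper Bound}

For each column, compute the six outputs $p_{j0},p_{j1},p_{j2}$ directly. From them form
\[ P_{0j}=p_{j0}=a_{0j}b_0,\qquad P_{1j}=p_{j0}+p_{j1}+p_{j2}=a_{0j}b_1+a_{1j}b_0 . \]
Then compute six more products:
\begin{align*}
g_{i0}&=a_{i0}\,(y_{i0}+P_{1-i,0}+P_{1-i,1}),\\
g_{i1}&=a_{i1}\,(y_{i1}+P_{1-i,0}),\\
g_{i2}&=(a_{i0}+a_{i1})\,(y_{i2}+P_{1-i,0}).
\end{align*}
Return $\sum_i(g_{i0}+g_{i2})$ as $o_0$ and $\sum_i(g_{i1}+g_{i2})$ as $o_1$. The terms that contain $y$ are as required. The remaining terms of the two sums are
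\begin{align*}
a_{00}P_{11}+a_{01}P_{10}+a_{10}P_{01}+a_{11}P_{00}&=0,\\
a_{00}P_{10}+a_{10}P_{00}&=a_{00}^2b_1 .
\end{align*}
Since $a_{00}^2=a_{00}$ on $\Ftwo$, we have $M(E_m)\le12m$.

\subsection{The Lower Bound}

Take a formal program or a quadratic circuit for $E_m$ with $r$ multiplications. Write the input as $x=(a,b,y)$, where $b\in\Ftwo^{2m}$ and $y\in\Ftwo^{6m}$ collect all columns, and write an output as $h(a;b,y)$.

For a quadratic form $\phi$ over $\Ftwo$, the expression $\phi(x+x')+\phi(x)+\phi(x')$ depends only on the coefficients of products of two distinct variables. So Lemma~\ref{lem:formal} gives, for every output $h$,
\begin{equation}\label{eq:polar}
h(a;b',y')+h(a';b,y)=\sum_{\ell=1}^rw_{h\ell}\bigl(\lambda_\ell(x)\mu_\ell(x')+\lambda_\ell(x')\mu_\ell(x)\bigr).
\end{equation}
The bound follows in three steps.

\textbf{(1)} Choose as many multiplications as possible, with one factor from each, so that the $y$-parts of the chosen factors are linearly independent. Call this set of multiplications $I$, and rename so that the chosen factors are the $\lambda_\ell$. We claim that $|I|=6m$.

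If not, some $x'=(0,0,y')$ with $y'\ne0$ has $\lambda_\ell(x')=0$ for all $\ell\in I$. By maximality, both factors of every other multiplication also vanish at $x'$. Then~\eqref{eq:polar} becomes
\[ h(a;0,y')=\sum_{\ell\in I}w_{h\ell}\,\mu_\ell(x')\,\lambda_\ell(x). \]
The left side does not depend on $y$, so by independence every coefficient on the right is 0. Hence $h(a;0,y')=0$ for all $a$ and $h$. In each column, the output $o_0$ now forces $y'_{i0}=y'_{i2}=0$, and then $o_1$ forces $y'_{i1}=0$. This contradicts $y'\ne0$.

\textbf{(2)} The equations $\lambda_\ell(x)=0$ for $\ell\in I$ can therefore be solved as $y=Ga+Hb$ for some matrices $G$ and $H$. Put $x=(a,0,Ga)$ and $x'=(0,b,Hb)$ in~\eqref{eq:polar}. The terms with $\ell\in I$ vanish. So the bilinear forms
\[ \tilde h(a,b)=h(a;b,Hb) \]
span a space of dimension at most $r-6m$.

\textbf{(3)} We bound this dimension from below. The $6m$ outputs $p$ are unchanged and are linearly independent. Use a superscript to name the column. For a bilinear form $\psi(a,b)$, let $\theta_j^t(\psi)$ be the sum of its coefficients of $a_{0j}b^t_1$ and $a_{1j}b^t_0$. Every $\theta_j^t$ vanishes on every output $p$. Define $m\times m$ matrices by
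\[ C_{st}=\theta_1^t(\tilde o_0^{\,s}),\qquad D_{st}=\theta_0^t(\tilde o_1^{\,s}). \]
The part of $o_0^s$ that involves $a_{01}$ and $a_{11}$ is $\sum_ia_{i1}y^s_{i2}$. The part of $o_1^s$ that involves $a_{00}$ and $a_{10}$ is $\sum_ia_{i0}y^s_{i2}+a_{00}b^s_1$. After the substitution $y=Hb$, the two sums contribute equally to $C_{st}$ and $D_{st}$. The term $a_{00}b_1^s$ contributes 1 exactly when $s=t$.

Thus $C+D$ is the identity matrix, and one of $C$ and $D$ has rank at least $\lceil m/2\rceil$. The forms $\tilde o$ therefore span at least $\lceil m/2\rceil$ dimensions modulo the outputs $p$. So $r-6m\ge6m+\lceil m/2\rceil$, which proves Theorem~\ref{thm:explicit}. \qed

\section{Sources and Contributions}
\label{sec:sources}

\subsection{The Literature Used}

The question came from the comparison of programs and decompositions by Rudich and Rousseau~\cite{rr}, and its Boolean form is due to~\cite{ms,bf}. Lemma~\ref{lem:formal} is Strassen's argument~\cite{strassen73}. Count (1) is folklore, and count (2) follows~\cite{bpp,bf}. Steps (1) and (2) of the explicit lower bound are the substitution method~\cite{pan}. We also use Karatsuba's identity~\cite{karatsuba}, interpolation, and the Baur--Strassen theorem~\cite{bs}.

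Storing the description of a function in a free linear step between two groups of multiplications goes back to Nechiporuk~\cite{nechiporuk} and to Paterson and Stockmeyer~\cite{ps}. They used it for functions and polynomials of high degree. A recent preprint shows that nonlinear gates help to compute linear Boolean maps~\cite{nonlinear}. That result is similar in spirit, but it counts XOR gates, which are free here. Corollary~\ref{cor:root} concerns the problem of extracting $p$-th roots of circuits in characteristic $p$; see Andrews~\cite{andrews}. It gives only a polynomial gap, and only for the number of multiplications.

\subsection{What Is New}

The new ingredient is Lemma~\ref{lem:main}. It uses the first input twice, by columns before the linear step and by rows after it, and squaring in characteristic 2 removes all the unwanted terms. The upper bounds in all four theorems come from this idea.

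\section{Results}
\label{sec:results}

Table~\ref{tab:results} compares the two notions of correctness. In the first three rows, the lower bound holds for almost all maps and the upper bound holds for all maps. Over $\Ftwo$, the lower bounds also hold for quadratic circuits.

\begin{table}[!htb]
\centering
\setlength{\tabcolsep}{6pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c}
\hline
problem & field & $L$ at least & $M$ at most\\
\hline
$n\times n\times n$ & $\Ftwo$ & $n^2/6$ & $24\,n^{\log_412}$\\
$k\times n\times n$, as in Theorem~\ref{thm:thin} & $\Ftwo$ & $kn/6$ & $8k^{3/4}n$\\
$n\times n\times n$ & fixed $\F_q$ & $n^2/6$ & $O(n^{2-\delta_p})$\\
$E_1$ & $\Ftwo$ & 13 & 12\\
$E_8$ & $\Ftwo$ & 100 & 96\\
\hline
\end{tabular}
\caption{Multiplications needed to compute a map formally ($L$) and sufficient to evaluate it on every input ($M$).}
\label{tab:results}
\end{table}

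\section{Conclusion}
\label{sec:conclusion}

Every bilinear map of format $n\times n\times n$ over $\Ftwo$ can be evaluated with $O(n^{1.793})$ multiplications, and almost all of them have rank $\Omega(n^2)$. So tensor rank does not measure the number of multiplications needed to evaluate a map over a finite field, even up to a constant factor. A general theorem that transfers rank bounds to programs with a constant loss needs a hypothesis such as formal correctness or correctness on blocks.

Two questions remain. The worst-case exponent over $\Ftwo$ lies between $3/2$ and $\log_412$, and we have not determined it. We also do not know whether the identity $x^2=x$ saves any multiplications for unrestricted matrix multiplication.

\end{document}
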